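# A one-vector proof of a lower bound on the complexity of linear computational models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gnecco, Kůrková, and Sanguineti bounded from below the worst-case error of every $n$-dimensional linear approximator of a dictionary by means of the $(n+1)$-th $s$-number of an associated integral operator. We prove their theorem, with the same assumptions and constant, by testing the dictionary against a single vector orthogonal to the approximating subspace. The estimate follows from a count of dimensions and the Cauchy–Schwarz inequality. It requires no bound on variational norms, theorem on widths of ellipsoids, or trace formula. Repeating the choice of the vector gives the stronger lower bound of Ismagilov.

*Keywords:* Kolmogorov width; Dictionaries; Integral operators; Singular numbers; Worst-case errors

## 1. Introduction

A *linear model* with $n$ units approximates all target functions from one $n$-dimensional subspace. A *variable-basis model*, such as a network with one hidden layer, selects its $n$ units from a *dictionary* separately for each target. To show that the second model is more economical than the first, one needs a lower bound on the error that holds for all subspaces at once. This is a lower bound on the $n$-width of Kolmogorov (1936).

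Barron (1993) and Kůrková and Sanguineti (2002) derived such bounds from large orthogonal families. Gnecco, Kůrková, and Sanguineti (2010) used instead the integral operator $T_\phi$ whose kernel $\phi$ describes the computational unit. Their main result (Theorem 6 of their paper) states that the dictionary $G_\phi$ and the unit ball of its variational norm satisfy

$$d_n(B_1(\|\cdot\|_{G_\phi}))=d_n(G_\phi)\ge \frac{s_{n+1}(T_\phi)}{\sqrt{\mu_Y(Y)}},$$

where $\mu_Y$ is a finite measure on the set $Y$ of parameters. Their proof shows by random sampling that the ball contains an ellipsoid, and then quotes the width of the ellipsoid.

Another approach goes back to Ismagilov (1968) and was applied to neural networks by Wu and Long (2022). It gives a stronger bound, involving all $s$-numbers after the $n$-th. The short proof by Wu and Long determines the optimal mean-square error from a trace formula and a maximum principle for sums of eigenvalues.

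Both approaches rest on the solution of an auxiliary extremal problem. Here we show that no such problem has to be solved. Given a subspace $V$ of dimension $n$, some unit vector $u$ in the span of the first $n+1$ eigenfunctions of $T_\phi T_\phi^*$ is orthogonal to $V$. The function $T_\phi^*u$ then has norm at least $s_{n+1}(T_\phi)$, while its values are bounded by the worst-case error of $V$. Comparing these two facts gives the estimate. The count of dimensions is classical: it is the elementary step in the Courant–Fischer principle. Our contribution is to apply it directly to the dictionary, which makes the other tools unnecessary.

Section 2 fixes the notation, and Section 3 contains the proofs. Section 4 compares them with earlier arguments. Two examples are given in Section 5, followed by a short discussion in Section 6.

## 2. Dictionaries, widths, and integral operators

Let $\mathcal H$ be a real Hilbert space. For $f\in\mathcal H$, a set $M\subseteq\mathcal H$, and a linear subspace $V$, the *distance*, the *deviation*, and the *Kolmogorov $n$-width* are

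$$\|f-V\|:=\inf_{v\in V}\|f-v\|,\qquad \delta(M,V):=\sup_{f\in M}\|f-V\|,\qquad d_n(M):=\inf_{\dim V\le n}\delta(M,V).$$

For a nonempty bounded set $G\subset\mathcal H$, the *$G$-variation* $\|\cdot\|_G$ is the norm whose closed unit ball is

$$B_1(\|\cdot\|_G)=\operatorname{cl}\operatorname{conv}(G\cup-G).$$

Let $\Omega\subseteq\mathbb R^d$ be a set of inputs and $Y\subseteq\mathbb R^q$ a set of parameters, with measures $\mu_\Omega$ and $\mu_Y\neq0$. A computational unit $\phi:\Omega\times Y\to\mathbb R$ determines the functions $\phi_y:=\phi(\cdot,y)$, the dictionary $G_\phi:=\{\phi_y\mid y\in Y\}$, and the operator

$$(T_\phi w)(x):=\int_Y w(y)\phi(x,y)\,\mathrm d\mu_Y(y).$$

Norms and inner products without subscripts are those of $\mathcal L^2_{\mu_\Omega}(\Omega)$ or $\mathcal L^2_{\mu_Y}(Y)$.

The *$s$-numbers* $s_1\ge s_2\ge\cdots$ of a compact operator $T$ between Hilbert spaces are the square roots of the positive eigenvalues of $TT^*$. They are listed with multiplicities and followed by zeros if there are only finitely many. Thus, when $s_k>0$, there are orthonormal vectors $\psi_1,\dots,\psi_k$ with

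$$TT^*\psi_j=s_j^2\psi_j,\qquad j=1,\dots,k. \tag{1}$$

We use nothing about $s$-numbers beyond this definition.

## 3. Lower bounds from orthogonal test vectors

The following statement is Theorem 6 of Gnecco et al. (2010). Its first two assertions, compactness and the equality of the widths, have standard proofs, which we include.

**Theorem 1.** *Let $\mu_\Omega$ be $\sigma$-finite, $\mu_Y$ finite, $\phi\in\mathcal L^2_{\mu_\Omega\times\mu_Y}(\Omega\times Y)$, and $G_\phi$ a bounded subset of $\mathcal L^2_{\mu_\Omega}(\Omega)$. Then $T_\phi:\mathcal L^2_{\mu_Y}(Y)\to\mathcal L^2_{\mu_\Omega}(\Omega)$ is compact, and for all $n\ge1$,*

$$d_n(B_1(\|\cdot\|_{G_\phi}))=d_n(G_\phi)\ge\frac{s_{n+1}(T_\phi)}{\sqrt{\mu_Y(Y)}}.$$

**Proof.** Write $T=T_\phi$, $G=G_\phi$, and $s_j=s_j(T_\phi)$.

*The operator.* By Tonelli's theorem, $a(x):=\|\phi(x,\cdot)\|$ is square integrable. As $|(Tw)(x)|\le a(x)\|w\|$ a.e., $T$ maps $\mathcal L^2_{\mu_Y}(Y)$ to $\mathcal L^2_{\mu_\Omega}(\Omega)$. Every sequence in the unit ball has a subsequence $w_k$ converging weakly to some $w$ in that ball. Then $Tw_k\to Tw$ a.e. and $|Tw_k-Tw|\le2a$, so $Tw_k\to Tw$ in norm by dominated convergence. Hence $T$ is compact. Fubini's theorem, applied to the integrable function $u(x)w(y)\phi(x,y)$, gives the adjoint:

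$$(T^*u)(y)=\langle u,\phi_y\rangle\quad\text{for a.e. }y. \tag{2}$$

*The equality.* For every subspace $V$, the set $\{f\mid\|f-V\|\le\delta(G,V)\}$ is closed, convex, and symmetric, and it contains $G$. So it contains $B_1(\|\cdot\|_G)$. Since $G\subseteq B_1(\|\cdot\|_G)$, the dictionary and the ball have the same deviation from every $V$, and hence the same width.

*The inequality.* We may assume that $s_{n+1}>0$. Let $\dim V\le n$ and take $\psi_1,\dots,\psi_{n+1}$ from (1). Since $n$ homogeneous linear equations in $n+1$ unknowns have a nonzero solution, there is a unit vector

$$u=\sum_{j=1}^{n+1}c_j\psi_j\quad\text{with}\quad u\perp V.$$

For all $y\in Y$ and $v\in V$ we have $|\langle u,\phi_y\rangle|=|\langle u,\phi_y-v\rangle|\le\|\phi_y-v\|$, so $|\langle u,\phi_y\rangle|\le\delta(G,V)$. Therefore, by (1) and (2),

$$s_{n+1}^2\le\sum_{j=1}^{n+1}c_j^2s_j^2=\|T^*u\|^2=\int_Y\langle u,\phi_y\rangle^2\,\mathrm d\mu_Y(y)\le\mu_Y(Y)\,\delta(G,V)^2. \tag{3}$$

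Taking the infimum over $V$ completes the proof. □

By choosing several test vectors in succession, we obtain the lower bound of Ismagilov (1968), stated also by Wu and Long (2022, Proposition 1). No continuity of $\phi$ or compactness of its domain is needed.

**Theorem 2.** *Under the assumptions of Theorem 1, for all $n\ge1$,*

$$d_n(G_\phi)^2\ge\frac1{\mu_Y(Y)}\sum_{j>n}s_j(T_\phi)^2.$$

**Proof.** We keep the notation of the previous proof. Let $\dim V\le n$, and let $k>n$ satisfy $s_k>0$. If there is no such $k$, the claim is trivial.

For $j=n+1,\dots,k$ in turn, choose a unit vector $u_j\in\operatorname{span}\{\psi_1,\dots,\psi_j\}$ orthogonal to $V$ and to $u_{n+1},\dots,u_{j-1}$. This imposes at most $j-1$ equations on $j$ unknowns, so it is possible. As in (3), $s_j\le\|T^*u_j\|$. For all $y\in Y$ and $v\in V$, Bessel's inequality gives

$$\sum_{j=n+1}^k\langle u_j,\phi_y\rangle^2=\sum_{j=n+1}^k\langle u_j,\phi_y-v\rangle^2\le\|\phi_y-v\|^2.$$

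So the left-hand side is at most $\delta(G,V)^2$. Integrating over $Y$ and using (2), we get

$$\sum_{j=n+1}^ks_j^2\le\sum_{j=n+1}^k\|T^*u_j\|^2\le\mu_Y(Y)\,\delta(G,V)^2.$$

Now take the supremum over $k$ and the infimum over $V$. □

## 4. Comparisons of proof methods

We describe what each of the closest arguments requires and which of its steps are absent from (3).

*Inscribed ellipsoids.* Gnecco et al. (2010) first prove that $\|T_\phi w\|_{G_\phi}\le\|w\|_{\mathcal L^1}$, by drawing parameters at random and estimating a variance. This inequality can also be obtained from Bochner integration (Kainen & Kůrková, 2009) or from a dual description of the variation (Kůrková, 2009). It places a scaled image of the $\mathcal L^2$ unit ball inside $B_1(\|\cdot\|_{G_\phi})$. The width of that image is then taken from Pinkus (1985, p. 65).

The usual proof of the quoted width formula already contains a count of dimensions like ours. We retain only that step, and the inclusion disappears together with its proof. In particular, we never have to locate a function $T_\phi w$ in a convex hull or estimate its distance from a subspace.

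*Mean-square errors.* Wu and Long (2022) expand $\|\phi_y-V\|^2$ in an orthonormal basis $v_1,\dots,v_n$ of $V$ and integrate over $y$. They then use the two facts

$$\int_Y\|\phi_y\|^2\,\mathrm d\mu_Y(y)=\sum_{j\ge1}s_j^2,\qquad \sum_{i=1}^n\|T^*v_i\|^2\le\sum_{j=1}^ns_j^2.$$

The first is a trace formula, which they obtain from Mercer's theorem under continuity and compactness assumptions. It holds more generally, but it involves the full spectral expansion of the operator. The second is the maximum principle of Fan (1949). One may instead quote the theorem of Schmidt (1907) on best approximation of kernels, which contains the same work.

Our test vectors lie in $V^\perp$ rather than in $V$. They bound the error directly, without expressing it as a difference of two quantities. Neither fact is therefore needed, even for Theorem 2.

*General theory of $s$-numbers.* Steinwart (2017) records a related bound for widths of reproducing kernel spaces in $\mathcal L^\infty$, obtained by comparing the $\mathcal L^2$ and $\mathcal L^\infty$ norms and quoting the $\mathcal L^2$ width. Unger and Gugercin (2019) estimate widths associated with Hankel operators by passing to orthogonal complements and applying the Courant–Fischer principle. These arguments are the nearest in spirit to ours.

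The inequality in Theorem 1 could likewise be assembled from that principle, the comparison of norms, and the duality between Kolmogorov and Gelfand numbers. The chain (3) shows that only the elementary direction of each is required, and it proves these directions on the spot.

## 5. Examples

### 5.1. Example 1

The use of a single vector loses nothing in the constant of Theorem 1. Let $\Omega=Y=\{1,\dots,n+1\}$ with counting measures, and let $\phi(x,y)$ equal $1$ for $x=y$ and $0$ otherwise. Then $T_\phi$ is the identity and $G_\phi$ is the standard basis of $\mathbb R^{n+1}$. Theorem 1 gives $d_n(G_\phi)\ge(n+1)^{-1/2}$. Each basis vector has exactly this distance from the hyperplane orthogonal to $(1,\dots,1)$. So the constant cannot be improved for any $n$.

### 5.2. Example 2

Further test vectors help when the $s$-numbers decrease slowly. Let $\Omega=Y=[0,1]$ with Lebesgue measure, and let $\phi(x,y)=-\operatorname{sign}\cos 2\pi(x-y)$. This is the square-wave dictionary of Gnecco et al. (2010, Section 6.4).

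The Fourier series of the square wave shows that the $s$-numbers are $2/(\pi l)$, $l=1,3,5,\dots$, each occurring twice. Hence $s_j\ge2/(\pi j)$, and Theorem 1 gives a lower bound of order $1/n$. Theorem 2 gives

$$d_n(G_\phi)\ge\frac2\pi\Big(\sum_{j>n}\frac1{j^2}\Big)^{1/2}\ge\frac{2}{\pi\sqrt{n+1}}.$$

The order $n^{-1/2}$ is familiar for translates of functions with jumps (see, e.g., Greif & Urban, 2019). Gnecco et al. bound the variable-basis error on $B_1(\|\cdot\|_{G_\phi})$ by $O(1/n)$. So, for large $n$, this dictionary has a smaller worst-case error on the ball than every linear model with $n$ units.

## 6. Discussion

The $s$-number bound on the width of a dictionary comes from estimating one scalar function, $y\mapsto\langle u,\phi_y\rangle$, in two ways. Its norm is large because $u$ is a combination of leading eigenfunctions, and its values are small because $u$ is orthogonal to the approximating subspace.

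The inequalities themselves are due to the authors cited, and the individual steps are classical. The simplification lies in removing the intermediate theorems. One of these, the estimate of variation by the $\mathcal L^1$-norm of output weights, remains useful for upper bounds on variable-basis approximation, but the lower bound on linear approximation does not depend on it.
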